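# On the Privacy Cost of Gibbs Sampling in Arbitrary Scan Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** One exact posterior sample is ε-differentially private when the log-likelihood has small sensitivity. A Gibbs sampler that has not converged is instead charged for every update (Foulds et al., 2016). We ask how much of this charge is real when the sampler has few variables, starts warm, and releases only its last state. We construct a three-variable model and a fixed scan order for which the last state reveals a record after a number of updates polynomial in 1/ε. We also prove that, for every model and scan order with $k\ge3$ variables, the privacy loss after $t$ updates from a warm start grows at most as $\epsilon\,t^{(k-2)/(2k-2)}$. For three variables this is $\epsilon\,t^{1/4}$, where composition gives $\epsilon\sqrt t$. With two variables the growth is at most logarithmic. The example rests on a geometric result: a product of $\rho^{-O(1)}$ orthogonal projections onto three subspaces can carry a unit vector to within $\rho$ of its negative.

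## 1 INTRODUCTION

Releasing one posterior sample (OPS) is differentially private under a sensitivity bound (Dimitrakakis et al., 2014; Wang et al., 2015), and under weaker tail conditions (Zhou and Liu, 2026). In practice the sample comes from a Markov chain. Foulds et al. (2016) observed that each Gibbs update is an instance of the exponential mechanism. This leaves the analyst two choices: prove convergence and pay once, or pay for every update. In their case study the two bounds differ by a factor of 400.

Later work has developed the first choice (Seeman et al., 2021; Bertazzi et al., 2025). For noisy gradient methods there is a third, since hiding the intermediate states keeps the loss bounded under convexity or related structure (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bertazzi et al., 2025). The closest negative result is due to Heller and Fetaya (2021). They show that stochastic gradient Langevin dynamics, whose steps do not preserve the posterior, can leak far more than the posterior does. Scan order in Gibbs sampling has been studied for its effect on mixing (He et al., 2016; Gaitonde and Mossel, 2024). For an unconverged Gibbs sampler with an arbitrary scan, we know of no general privacy bound better than composition.

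A warm-started Gibbs sampler looks like a favorable case. Every update preserves the posterior, so the law of the chain stays below a constant multiple of a private distribution at all times. With a fixed number of variables, one might expect the last state to have bounded privacy loss. This paper shows that the worst-case loss is polynomial in the number of updates, with an exponent strictly below that of composition. Our contributions are these:

- We give a three-variable sampler that turns an ε-private posterior into disclosure of a record in $\epsilon^{-O(1)}$ updates.
- We improve the composition exponent for every scan order and every fixed number of variables.
- We show that three orthogonal projections can reverse a vector almost without loss, in polynomially many steps.

## 2 BACKGROUND

This section fixes the setting and recalls earlier work. New results start in Section 3.

### 2.1 PRIVATE GIBBS SAMPLING

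An algorithm is $(\epsilon,\delta)$-differentially private if $\Pr_{\mathbf X}(S)\le e^\epsilon\Pr_{\mathbf X'}(S)+\delta$ for all output events $S$ and all datasets $\mathbf X,\mathbf X'$ that differ in one record. Let $\pi_{\mathbf X}$ be the posterior of $\theta=(\theta_1,\dots,\theta_k)$, and let
$$\triangle=\sup_{x,x',\theta}|\log\Pr(x|\theta)-\log\Pr(x'|\theta)|.$$
An exact posterior sample and a single Gibbs update each cost at most $\epsilon=2\triangle$ (Foulds et al., 2016). Advanced composition (Dwork et al., 2010) bounds the cost of $t$ updates by $\epsilon\sqrt{2t\log(1/\delta)}+t\epsilon(e^\epsilon-1)$.

A *scan* is a data-independent sequence of *letters* $\ell_1,\dots,\ell_t\in\{1,\dots,k\}$. Update $j$ resamples $\theta_{\ell_j}$ from its conditional posterior. A data-independent initial law $\mu$ is *$M$-warm* if $\mu\le M\pi_{\mathbf X}$ for every $\mathbf X$. Only the last state is released.

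### 2.2 PRODUCTS OF PROJECTIONS

A Gibbs update acts on densities as an orthogonal projection. Infinite products of finitely many projections converge weakly (Amemiya and Ando, 1965), and they converge in norm if every projection recurs with bounded gaps (Sakai, 1995). Norm convergence can fail for five projections (Paszkiewicz, 2012), for three (Kopecká and Müller, 2014), and for conditional expectations (Komisarski, 2017).

The constructions of Paszkiewicz and of Kopecká and Müller rotate a vector through many small angles, spending a separate time scale on each. We know of no polynomial bound on the length of such products. Theorem 3 and Corollary 2 supply one.

## 3 THE COST OF AN ARBITRARY SCAN

Table 1 compares our results with composition. Proofs are in the supplementary material.

| Variables | Needed, by composition | Needed, by Theorem 2 | Enough in some model, by Theorem 1 |
|---|---|---|---|
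| $2$ | $\epsilon^{-2}$ | $e^{\Omega(1/\epsilon)}$ | not applicable |
| $3$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-C}$ |
| fixed $k\ge4$ | $\epsilon^{-2}$ | $\epsilon^{-(2k-2)/(k-2)}$ | $\epsilon^{-C}$ |

*Table 1: Order of the number of updates after which the last state can identify a binary record with probability 3/4, from a 10-warm start.*

### 3.1 THE LOWER BOUND

**Theorem 1.** *There is an absolute constant $C$ such that for all $\epsilon,\beta\in(0,1/2]$ there exist*

- *a Bayesian model with three finite-valued variables, a strictly positive prior, one record $x\in\{\pm1\}$, and $2\triangle=\epsilon$,*
- *a 10-warm start, and*
- *a fixed scan of length at most $(\epsilon\beta)^{-C}$,*

*for which some function of the last state equals $x$ with probability at least $1-\beta$, for either value of $x$.*

This sampler is not $(\epsilon',\delta)$-differentially private unless $1-\beta\le e^{\epsilon'}\beta+\delta$. The model and scan are adversarial, and our constant $C$ is enormous. The theorem limits what a general analysis can prove. It does not describe typical models.

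### 3.2 THE UPPER BOUND

**Theorem 2.** *Consider a model with $k\ge2$ variables in which one exact posterior sample is ε-differentially private. Run any scan of length $t$ from an $M$-warm start. Let $0<\delta\le1/e$ and $\Lambda=\log(M/\delta)$, and set*
$$\epsilon'=\begin{cases}C_2\,\epsilon\,\Lambda\log(2+t),&k=2,\\ C_k\,\epsilon\,\Lambda\,(1+t/\Lambda)^{\frac{k-2}{2k-2}},&k\ge3,\end{cases}$$
*where $C_k$ depends only on $k$. Then the last state is $(\epsilon',(e^{\epsilon'}-1)\delta)$-differentially private. In particular, it is $(\epsilon',\delta)$-differentially private if $\epsilon'\le\log2$.*

No mixing assumption is made. We can combine this bound with Theorem 1, taking $\beta=1/4$ there and padding the scan by repeating its last update.

**Corollary 1.** *Let $\epsilon_*(t)$ be the supremum of those ε for which every three-variable sampler with $2\triangle\le\epsilon$, a 10-warm start and $t$ updates is $(1/2,1/10)$-differentially private. There is an absolute $c>0$ such that, for all large $t$,*
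$$c\,t^{-1/4}\le\epsilon_*(t)\le t^{-c}.$$

OPS reduces ε by raising the temperature to $T=2\triangle/\epsilon$, and its asymptotic relative efficiency is then $1+T$ (Wang et al., 2015). A guarantee stated in terms of $\epsilon$, $M$, $k$ and $t$ therefore requires a temperature that grows polynomially with the run length once $k\ge3$. The Laplace method of Foulds et al. (2016), where it applies, has no such cost.

## 4 REVERSING A VECTOR WITH FEW PROJECTIONS

The sampler of Theorem 1 repeatedly draws a bit from the posterior and turns a dial left or right according to that bit. The difficulty is in turning the dial by Gibbs updates without erasing its position. This is a problem about projections.

### 4.1 MIRROR PATHS

**Definition 1.** A *mirror path* with letters $\ell_1,\dots,\ell_t$ is a sequence of unit vectors $y_0,\dots,y_t$ in a finite-dimensional real Euclidean space such that
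$$\langle y_j-y_{j-1},\,y_l+y_{l-1}\rangle=0\qquad\text{whenever }\ell_j=\ell_l.\tag{1}$$
Its *length* is $t$ and its *energy* is $\sum_j|y_j-y_{j-1}|^2$. It is a *half-turn* if $y_t=-y_0$. For a set $B$ of letters, $F_B$ is the span of the steps $y_j-y_{j-1}$ with $\ell_j\in B$. Given an integer $r\ge3$, the *overlap* of the path is $\max_{|B|\le r}\operatorname{dist}(y_0,F_B^\perp)^2$.

Let $P$ be the projection onto $F_{\{\ell_j\}}^\perp$. By (1), $Py_{j-1}$ is the midpoint of step $j$, and the step is orthogonal to the range of $P$. Hence, for every vector $x$,
$$|Px-y_j|^2\le|x-y_{j-1}|^2+\tfrac14|y_j-y_{j-1}|^2.\tag{2}$$
So products of projections follow any mirror path of small energy.

**Theorem 3.** *There are absolute constants $k_0$ and $C$ such that, for every $E\in(0,1/2]$, there is a half-turn with at most $k_0$ letters, energy at most $E$ and length at most $E^{-C}$.*

**Corollary 2.** *There is an absolute $C$ such that, for every $\rho\in(0,1/2]$, some product of at most $\rho^{-C}$ orthogonal projections onto three subspaces of a Euclidean space maps a unit vector $y$ to within $\rho$ of $-y$.*

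### 4.2 TWO CONSTRUCTIONS

In the next two lemmas, $C$ depends only on $r$. The first obtains small energy from many letters, using the geometric phase of Pancharatnam (1956).

**Lemma 1.** *Let $p,p'$ be unit vectors at angle $\alpha\in(0,\pi]$ in a space $H$ of dimension at least two. Let $K>r$ and $m\ge C$ be integers. There is a mirror path from $p$ to $p'$ in some space $H\oplus H_0$, with $K$ letters, length $Km$ and energy at most $C\alpha/K$. Moreover, for $|B|\le r$ and $x\in H$, there is $w\in H_0$ with $|w|^2\le C|x|^2/m$ and $x+w\perp F_B$.*

The second replaces each step of an outer half-turn by a copy of an inner one. The energies multiply, and the new alphabet can be much smaller than the outer one.

**Lemma 2.** *Let $k$ be a power of two. Suppose we have*

- *an inner half-turn with at most $k$ letters, length $t$, energy at most $E\le1$ and overlap at most $\lambda\le1/2$;*
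- *an outer half-turn with at most $K\le k^{r+1}$ letters, length $t'$, energy at most $E'$ and overlap at most $\lambda'\le1$.*

*Then there is a half-turn with at most $k^2+2r+3$ letters and*
$$\text{energy}\le\tfrac14EE'+Ct'^3\sqrt\lambda,\qquad\text{overlap}\le CK\lambda\lambda',\qquad\text{length}\le2tt'+\frac{C}{\lambda\lambda'}.$$

Shrinking the alphabet requires a long inner path. If that length did no other work, repeated shrinking would have superpolynomial cost. We therefore build the inner path recursively as well, so that it also reduces the energy. Length is wasted only when the recursion reaches the smallest alphabet, and we arrange for this to be rare.

## 5 CONCLUSION

For a warm-started Gibbs sampler with a fixed number of variables, releasing only the last state improves the exponent of per-update accounting in every scan order. From three variables on, it cannot make the growth subpolynomial. We have not determined the exponent. For three variables it is positive and at most $1/4$. What is its value, and does it tend to the composition exponent $1/2$ as the number of variables grows?

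### References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*.
- Amemiya, I. and Ando, T. (1965). Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*.
- Bertazzi, A., Johnston, T., Roberts, G. O., and Durmus, A. (2025). Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*.
- Chourasia, R., Ye, J., and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
- Dimitrakakis, C., Nelson, B., Mitrokotsa, A., and Rubinstein, B. (2014). Robust and private Bayesian inference. *ALT*.
- Dwork, C., Rothblum, G., and Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.
- Foulds, J., Geumlek, J., Welling, M., and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*. arXiv:1603.07294.
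- Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.
- He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2016). Scan order in Gibbs sampling: Models in which it matters and bounds on how much. *NeurIPS*.
- Heller, G. and Fetaya, E. (2021). Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.
- Komisarski, A. (2017). Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *J. Funct. Anal.*
- Kopecká, E. and Müller, V. (2014). A product of three projections. *Studia Math.*
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.*
- Pancharatnam, S. (1956). Generalized theory of interference, and its applications. *Proc. Indian Acad. Sci. A*.
- Paszkiewicz, A. (2012). The Amemiya–Ando conjecture falls. arXiv:1203.3354.
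- Sakai, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Applicable Analysis*.
- Seeman, J., Reimherr, M., and Slavković, A. (2021). Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. *NeurIPS*.
- Wang, Y.-X., Fienberg, S., and Smola, A. (2015). Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Zhou, R. and Liu, F. (2026). On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.

---

# Supplementary Material

## A PROOFS OF THE GEOMETRIC RESULTS

### A.1 PROOF OF LEMMA 1

Take an orthonormal basis $f,f',(u_j)_{j\in\mathbb Z_K}$ of $\mathbb C^{K+2}$. The Hermitian product $(\cdot,\cdot)$ is linear in its second argument, and its real part is the Euclidean product. Put
$$\omega=\frac{\alpha}{Km},\qquad a^2=\frac{\sin\omega}{\sin(2\pi/K-\omega)},\qquad Y_j=e^{\mathrm i\omega j}\Big(f+ae^{-2\pi\mathrm ij/K}f'+\frac aKu_j\Big).$$
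Since $\omega\le\pi/K$ and $K\ge4$, we have $\alpha/(\pi^2m)\le a^2\le\alpha/(2m)$.

The $Y_j$ have equal norms. The product $(Y_{j-1},Y_j)=e^{\mathrm i\omega}(1+a^2e^{-2\pi\mathrm i/K})$ is real, by the choice of $a$. Therefore $(Y_j-Y_{j-1},Y_j+Y_{j-1})=0$.

Give step $j$ the letter $j\bmod K$. Since $Y_{j+K}=e^{\mathrm i\omega K}Y_j$, the normalized vectors $y_j=Y_j/|Y_j|$ satisfy (1), and $y_{Km}=e^{\mathrm i\alpha}y_0$. Each squared step is at most
$$\omega^2+a^2(2\pi/K)^2+2a^2/K^2\le C\alpha/(mK^2),$$
which gives the energy bound. Identify the real plane $\mathbb Cy_0$ with a plane of $H$, so that $y_0=p$ and $y_{Km}=p'$. Let $H_0$ be its orthogonal complement in $\mathbb C^{K+2}$.

Given $B$, let $d_j\le r$ be the least $d\ge0$ with $j-d\notin B$ modulo $K$. Choose $g\in f+\operatorname{span}_{\mathbb C}(u_j)$ with
$$1+\tfrac aK(g,u_j)=e^{-\mathrm i\omega d_j}\qquad\text{for all }j.$$
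Then $(g,Y_j)=e^{\mathrm i\omega(j-d_j)}$, which does not change at steps with letters in $B$. So every complex multiple of $g$ is orthogonal to $F_B$.

We have $|g-f|^2\le r(K\omega r/a)^2\le C/m$ and $|f-y_0|^2\le C/m$. For $m\ge C$, some complex multiple of $g$ therefore equals $y_0+w_0$ with $w_0\in H_0$ and $|w_0|^2\le C/m$. If $x\in H$ has component $\zeta y_0$ in the plane, take $w=\zeta w_0$. □

### A.2 PROOF OF LEMMA 2

**Notation.** Let the inner path be $y_0=e,\dots,y_t=-e$, with letters $\ell_j$ in the field $\mathbb F_k$. Write $y_j^\perp=y_j-\langle y_j,e\rangle e$. For each set $J$ of at most $r$ inner letters, projecting $e$ onto $F_J^\perp$ and rescaling gives a vector $w_J$ with
$$w_J\perp e,\qquad e+w_J\perp F_J,\qquad|w_J|^2\le\frac{\lambda}{1-\lambda}\le2\lambda.$$

Let the outer path be $x_0,\dots,x_{t'}$ in a space $H$, with letters $a_1,\dots,a_{t'}$. Discard unused letters, so that $K\le t'$. Write $x_{b-1}=z_b+q_b$ and $x_b=z_b-q_b$. Then $\sum_b|q_b|^2\le E'/4$, and $q_b\perp z_{b'}$ whenever $a_b=a_{b'}$.

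As in the designs of Nisan and Wigderson (1994), give each outer letter $a$ its own polynomial $p_a$ of degree at most $r$ over $\mathbb F_k$. For $a\ne c$, the set $J=\{\ell:p_a(\ell)=p_c(\ell)\}$ has at most $r$ elements. Set $w_{ac}=w_{ca}=w_J$.

**The vectors.** Work in $H\oplus\bigoplus_a(H\otimes e^\perp)$, and write $[\cdot]_a$ for the summand of letter $a$. For $1\le b\le t'$, $0\le j\le t$ and $a=a_b$, define
$$U_{b,j}=z_b+\langle y_j,e\rangle q_b+[q_b\otimes y_j^\perp]_a,$$
$$W_{b,j}=\sum_{c\ne a}\big[(z_b+\langle y_j,e+\tfrac12w_{ac}\rangle q_b)\otimes w_{ac}\big]_c.$$

Let $N$ be the matrix with entries $N_{(b,j),(b',l)}=\mathbf 1[b=b'](1+\langle y_j,y_l\rangle)$, and let $\kappa=3Kt'\lambda$. For real coefficients $\gamma_{b,j}$,
$$\Big|\sum_j\gamma_{b,j}W_{b,j}\Big|^2\le3K\lambda\bigg(\Big(\sum_j\gamma_{b,j}\Big)^2+\Big|\sum_j\gamma_{b,j}y_j\Big|^2\bigg).$$
Cauchy–Schwarz over $b$ gives $\operatorname{Gram}(W)\preceq\kappa N$. We can therefore choose vectors $Z_{b,j}$ in a new orthogonal summand with
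$$\operatorname{Gram}(Z)=2\kappa N-\operatorname{Gram}(W)\succeq\operatorname{Gram}(W).\tag{3}$$

Set $X_{b,j}=U_{b,j}+W_{b,j}+Z_{b,j}$. With $a=a_b$ and $c=a_{b'}$, we claim that
$$\langle X_{b,j},X_{b',l}\rangle=\begin{cases}\langle z_b,z_{b'}\rangle+\langle q_b,q_{b'}\rangle\langle y_j,y_l\rangle+2\kappa N_{(b,j),(b',l)},&a=c,\\[2pt] \big\langle z_b+\langle y_j,e+w_{ac}\rangle q_b,\ z_{b'}+\langle y_l,e+w_{ac}\rangle q_{b'}\big\rangle,&a\ne c.\end{cases}\tag{4}$$
The $W$–$W$ and $Z$–$Z$ terms sum to $2\kappa N$. If $a=c$, the $U$–$W$ terms vanish, which gives the first line. If $a\ne c$, put $f=\langle y_j,e\rangle$ and $h=\langle y_j,w_{ac}\rangle$, drop the subscript $b$, and use primes for $(b',l)$. The remaining terms are
$$\langle z+fq,z'+f'q'\rangle+h\langle q,z'+(f'+\tfrac{h'}2)q'\rangle+h'\langle z+(f+\tfrac h2)q,q'\rangle.$$
Their sum is $\langle z+(f+h)q,\,z'+(f'+h')q'\rangle$, as claimed. In particular, $|X_{b,j}|^2=1+4\kappa$.

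**The mirror condition.** Visit the $X_{b,j}$ in lexicographic order. Give the step $X_{b,j-1}\to X_{b,j}$ the letter $(\ell_j,p_{a_b}(\ell_j))\in\mathbb F_k^2$. Give every step $X_{b,t}\to X_{b+1,0}$ the letter $\star$.

Suppose that steps $(b,j)$ and $(b',l)$ have the same letter in $\mathbb F_k^2$, so that $\ell_j=\ell_l$. If $a=c$, condition (1) follows from (4) and the mirror condition of the inner path. If $a\ne c$, then $p_a(\ell_j)=p_c(\ell_j)$. So $\langle y_j,e+w_{ac}\rangle$ does not change at step $j$, and (1) again follows from (4).

For the letter $\star$, consider the $2t'$ endpoints $X_{b,0}$ and $X_{b,t}$. By (4), their Gram matrix is that of the corresponding vectors $x_{b-1}$ and $x_b$, plus $4\kappa I$. Hence the $\star$ steps satisfy (1), and each has squared length $8\kappa$.

After normalization we have a mirror path with at most $2tt'$ steps. Its energy is at most
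$$(E'/4+2\kappa t')E+8\kappa t'\le EE'/4+30t'^3\lambda.$$

**Overlap.** Let $B$ be a set of at most $r$ new letters, and put $J_a=\{\ell:(\ell,p_a(\ell))\in B\}$. Let $Q_a$ project onto the span of the outer steps with letter $a$, so that $|Q_ax_0|^2\le\lambda'$. Define
$$v=\sum_a[Q_ax_0\otimes w_{J_a}]_a,\qquad\text{so that}\qquad|v|^2\le2K\lambda\lambda'.$$
By (3), the map $Z_{b,j}\mapsto W_{b,j}$ extends to a linear contraction. Its adjoint gives $v'\in\operatorname{span}(Z)$ with $|v'|\le|v|$ and $\langle v',Z_{b,j}\rangle=-\langle v,W_{b,j}\rangle$. The vector $g_B=x_0+v+v'$ then satisfies
$$\langle g_B,X_{b,j}\rangle=\langle x_0,z_b\rangle+\langle x_0,q_b\rangle\langle y_j,e+w_{J_{a_b}}\rangle.$$
This does not change at steps with letters in $B\cup\{\star\}$. So $g_B$ is orthogonal to all such steps, and $|g_B-x_0|^2\le4K\lambda\lambda'$.

**The two ends.** The first vector makes an angle $\arctan(2\sqrt\kappa)$ with $x_0$, and the last makes the same angle with $-x_0$. Connect them to $x_0$ and $-x_0$ by two paths from Lemma 1. Each path uses $r+1$ fresh letters, its own summand $H_0$, and $m=\lceil C/(\lambda\lambda')\rceil$.

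The result is a half-turn with at most $k^2+2r+3$ letters. The added length is at most $C/(\lambda\lambda')$, and the added energy is at most $C\sqrt\kappa\le Ct'\sqrt\lambda$.

For a set $B$ of at most $r$ letters of this final path, add to $g_B$ the two corrections supplied by Lemma 1. Each correction is orthogonal to the other two parts of the path, so the corrected vector is orthogonal to $F_B$. The corrections have squared norm at most $\lambda\lambda'|g_B|^2\le10K\lambda\lambda'$. The overlap is therefore at most $CK\lambda\lambda'$. □

### A.3 PROOF OF THEOREM 3

Fix
$$u=400,\qquad r=3^{u+1}-1,\qquad\gamma=3^{-u}/100,\qquad A=10/\gamma,\qquad\nu_i=3+27(0.99)^i.$$
Then $\nu_0=30$ and $\nu_u\le4$, and for $i\ge1$,
$$0.98\,\nu_{i-1}+0.02\,\nu_{i+u}\le\nu_i.\tag{5}$$

Let $k_{-1}$ be a power of two that is large compared with $r$ and the constants in Lemmas 1 and 2. Put $k_i=k_{i-1}^3$. Then $k_{i-1}^{r+1}=k_{i+u}$ and $k_{i-1}^2+2r+3\le k_i$. So Lemma 2 combines an inner path on $k_{i-1}$ letters with an outer path on $k_{i+u}$ letters, and gives a path on $k_i$ letters.

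**Claim $(i,n)$.** For $i\ge0$ and real $n\ge\gamma\log k_i$, there is a half-turn with at most $k_i$ letters and
$$\text{energy}\le e^{-n},\qquad\text{overlap}\le k_i^{-2}e^{-An},\qquad\text{length}\le\tfrac14e^{\nu_iAn}.$$

In this range $e^{An}\ge k_i^{10}$, which absorbs the constants below.

*Case 1: $n\le\frac12\log k_i$.* Use Lemma 1 with $\alpha=\pi$, $K=k_i$ and $m=\lceil Ck_i^2e^{An}\rceil$. The overlap is as required, and the energy is at most $C/k_i\le e^{-n}$. The length is at most $Ck_i^3e^{An}\le\frac14e^{3An}$.

*Case 2: $n>\frac12\log k_i$ and $i\ge1$.* Take the inner path from claim $(i-1,0.98n)$ and the outer path from claim $(i+u,0.02n)$. The latter is in range, because $0.02n>0.01\log k_i=\gamma\log k_{i+u}$. Its length satisfies $t'\le e^{0.08An}$. Lemma 2 and (5) give
$$\text{energy}\le\tfrac14e^{-n}+Ce^{(0.24-0.49)An}\le e^{-n},$$
$$\text{overlap}\le Ck_{i-1}^{-2}k_{i+u}^{-1}e^{-An}\le k_i^{-2}e^{-An},$$
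$$\text{length}\le\tfrac18e^{\nu_iAn}+Ck_{i-1}^2k_{i+u}^2e^{An}\le\tfrac14e^{\nu_iAn}.$$
The last inequality uses $k_{i+u}^{10}\le e^{0.02An}$.

*Case 3: $n>\frac12\log k_0$ and $i=0$.* Take the outer path from claim $(u,n)$, which is in range. Then $t'\le e^{4An}$ and $k_u^{10}\le e^{An}$. Take the inner path from Lemma 1, with $k_{-1}$ letters, energy at most 1, overlap at most $e^{-25An}$ and length at most $Ck_{-1}e^{25An}$. Lemma 2 gives
$$\text{energy}\le\tfrac14e^{-n}+Ce^{-An/2},\qquad\text{overlap}\le Ce^{-26An},$$
$$\text{length}\le Ck_{-1}e^{29An}+Ck_u^2e^{26An}.$$
All three are within the claimed bounds.

The recursion terminates. Case 2 multiplies $n$ by at most $0.98$, Case 3 leads to one of the other two cases, and every $n\le\frac12\log k_0$ falls in Case 1. The theorem is claim $(0,n)$ with $n=\max\{\log(1/E),\gamma\log k_0\}$. □

## B PROOF OF THEOREM 1

A *partition update* holds a data-independent statistic of the state fixed, and resamples the state from the posterior given that statistic. We first use a constant number of partition updates. We then reduce their number to three, and finally make them coordinate updates.

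### B.1 A DIAL THAT SUMS POSTERIOR SAMPLES

Put $\eta=\tanh(\epsilon/4)\in[\epsilon/5,1/8]$ and $n=\lceil64/(\eta^2\beta)\rceil$. Take a half-turn $y_0=e,\dots,y_t=-e$ from Theorem 3 with $E=\beta^4/(2^{16}n)$.

Let $H=\mathbb R^2\oplus e^\perp$. For an angle $\phi$, embed the half-turn in $H$ by identifying $e$ with $e_\phi=(\cos\phi,\sin\phi)$. Let $P_\ell^\phi$ be the projection of $H$ onto $F_{\{\ell\}}^\perp$. A unit vector $ae_\phi+a'e_{\phi+\pi/2}$ has the path $ay_j+a'e_{\phi+\pi/2}$. This path satisfies (2) with these projections and has energy at most $E$. It ends at the reflection of its starting point in the line normal to $e_\phi$. The reflections for $0$ and $\phi$ compose to the rotation by $2\phi$.

**The model.** The state is $(\sigma,G)\in\{\pm1\}\times H$. Under the prior, $\sigma$ is uniform and $G$ is an independent standard Gaussian. The likelihood is
$$\Pr(x\mid\sigma,G)=(1+\eta x\sigma)/2,$$
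so $2\triangle=\epsilon$. Start from the prior conditioned on the planar part of $G$ having argument in $[-\pi/8,\pi/8]$. This start has density at most $8/(1-\eta)<10$ with respect to either posterior.

Let $\alpha=\pi/(2\eta n)$. We use $D=2k_0+1$ partition updates, whose statistics are
$$G,\qquad(\sigma,P_\ell^0G),\qquad(\sigma,P_\ell^{\sigma\alpha/2}G)\qquad(1\le\ell\le k_0).$$
A round applies the first update, then the word of the half-turn in the second family, and then the same word in the third family. Run $n$ rounds, and output the sign of the second planar coordinate of the final vector $G_{\rm end}$.

**Analysis.** The bits $\sigma_1,\dots,\sigma_n$ drawn in the rounds are independent, have mean $\eta x$, and are independent of the initial vector $G_0$. Condition on them. Every other update has the form $G\mapsto PG+(I-P)G'$, where $G'$ is a fresh standard Gaussian.

Let $Q$ be the product of these projections. Let $O$ be the planar rotation by $\alpha\sum_i\sigma_i$, and put $\xi=O^{-1}e_{\pi/2}$. By (2), $|Q\xi-e_{\pi/2}|^2\le nE$.

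If $G_0$ were an unconditioned standard Gaussian, then $G_{\rm end}$ would be standard Gaussian too, with $\mathbb E[G_{\rm end}G_0^\top]=Q$. In that case
$$\mathbb E\big(\langle G_{\rm end},e_{\pi/2}\rangle-\langle G_0,\xi\rangle\big)^2=2-2\langle Q\xi,e_{\pi/2}\rangle\le2\sqrt{nE}.\tag{6}$$
Under our start, the bound is at most eight times as large. Each of the following events therefore fails with probability at most $\beta/4$:

1. $|\alpha\sum_i\sigma_i-x\pi/2|\le\pi/8$, by Chebyshev's inequality.
2. The planar part of $G_0$ has squared norm at least $\beta/2$, since that squared norm is $\chi^2_2$.
3. The squared difference in (6) is below $\beta/4$, by Markov's inequality.

The first two give $x\langle G_0,\xi\rangle\ge\sqrt\beta/2$. With the third, the output equals $x$. The error probability is at most $3\beta/4$, and the number of updates is $L=n(2t+1)$.

**A finite model.** Approximate the σ-field of each statistic by an increasing sequence of finite σ-fields. By martingale convergence, the conditional expectations converge strongly in $L^2$ of each posterior. The scan is finite, so the error probabilities converge as well.

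Choose an approximation with error below $7\beta/8$. Let $\Omega$ be the set of non-null atoms generated by these finite σ-fields, the bit $\sigma$, the starting event and the output. This gives a finite model with $D$ partition updates, and with the same likelihood and warmness.

### B.2 THREE PARTITIONS

This step separates time scales, in the spirit of the work cited in Section 2.2. Its overhead is polynomial because $D$ is constant.

Let $R\ge2$ be even. Add a *mode* with values $o,g_1,h_1,\dots,g_D,h_D$, independent of $\omega\in\Omega$ under both the prior and the start. Its probabilities are proportional to
$$w(o)=1,\qquad w(g_i)=R^{-2i},\qquad w(h_i)=R^{2i-4D}.$$
Define three partition updates:

- $\mathsf A$ resamples the mode within $\{o,g_1,\dots,g_D\}$, if it lies in that set.
- $\mathsf B$ resamples the mode within $\{g_i,h_i\}$, if it lies in such a pair.
- $\mathsf C$ applies update $i$ to $\omega$ if the mode is $h_i$. We call this a *hit on $i$*.

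In all other cases they do nothing. The mode evolves independently of $\omega$ and is stationary at all times.

To simulate update $\ell$, run $R^{2\ell+1}$ repetitions of $\mathsf A(\mathsf B\mathsf C)^m$, where $m=R^{4(D-\ell)}$. This takes at most $3R^{4D}$ updates. There are three ways to fail.

- *A hit on $i<\ell$.* A union bound over the applications of $\mathsf C$ gives probability at most $R^{2\ell+1}m\,w(h_i)\le1/R$.
- *A hit on $i>\ell$.* The mode must lie in $\{g_i,h_i\}$ just after some $\mathsf A$. This has probability at most $2R^{2\ell+1-2i}\le2/R$.
- *No hit on $\ell$.* Whatever the past, a repetition ends in $\{o,g_1,\dots,g_D\}$ with probability at least $1/2$. The next $\mathsf A$ then selects $g_\ell$ with probability at least $R^{-2\ell}/2$. A hit follows with probability $1-(m/(m+1))^m\ge1/2$. Grouping the repetitions in pairs, the probability of no hit is at most $e^{-R/16}\le16/R$.

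Repeating an update has the same effect as applying it once. So all $L$ updates are simulated correctly, except with probability at most $L(2D+16)/R$. Take the least even $R$ for which this is at most $\beta/8$. The total error is below $\beta$, and the length is at most $3LR^{4D}\le(\epsilon\beta)^{-C}$.

### B.3 THREE VARIABLES

Label the states of the enlarged model by $\omega\in\mathbb Z_q$, and label the classes of its three partitions by maps $c_1,c_2,c_3:\mathbb Z_q\to\mathbb Z_q$. Let $\theta_j=(z_j,(s_{ji})_{i\ne j})\in\mathbb Z_q^3$. Given $\omega$, draw all these entries uniformly subject to
$$z_1+z_2+z_3=\omega,\qquad\sum_{j\ne i}s_{ji}=c_i(\omega)\quad(i=1,2,3).$$
Lift the prior and the start in this way, which preserves the warmness. The likelihood depends on $\theta$ through $z_1+z_2+z_3$.

The two variables other than $\theta_j$ determine $c_j(\omega)$, and their joint law given $\omega$ depends only on $c_j(\omega)$. So a Gibbs update of $\theta_j$ performs the $j$th partition update on $\omega$.

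Finally, mix a small amount of the uniform law into the prior. The conditional distributions are continuous in the prior on fibers of positive probability, and the unperturbed chain visits only those fibers. The strict bounds on the error and the warmness therefore persist. □

### B.4 PROOF OF COROLLARY 2

Take a half-turn from Theorem 3 with $E=\rho^2$, lying in a space $H$, with projections $P_1,\dots,P_{k_0}$. Use the modes of Section B.2 with $D=k_0$, and consider $H$-valued functions of the mode with the $L^2$ norm of its law. Let $\mathsf A$ and $\mathsf B$ act by conditional expectation. Let $\mathsf C$ apply $P_i$ at mode $h_i$, and the identity elsewhere. These are three orthogonal projections.

Apply the simulating word to the constant function $y_0$. By stationarity and induction, the result is $\mathbb E[Qy_0\mid\text{final mode}]$, where $Q$ is the product of the projections hit. By Jensen's inequality and (2), its squared distance from $-y_0$ is at most $E/4+4\Pr(\text{simulation fails})$. This is at most $\rho^2$ for some $R=\rho^{-O(1)}$. □

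## C PROOF OF THEOREM 2

Constants here depend only on $k$. Deleting immediate repetitions from the scan does not change the output law, so we assume there are none.

### C.1 THE DERIVATIVE OF AN OUTPUT PROBABILITY

Let $\pi_0,\pi_1$ be neighboring posteriors, and let $g=\log(d\pi_1/d\pi_0)$, so that $|g|\le\epsilon$. For $z\in[0,1]$, let $\pi_z\propto e^{zg}\pi_0$. The normalizing constant is at most 1 by Hölder's inequality, so $\mu\le M\pi_z$.

Write $\langle\cdot\rangle$ for expectation under $\pi_z$, and $\|\cdot\|$ for its $L^2$ norm. Let $P_j$ be conditional expectation under $\pi_z$ given all variables except $\theta_{\ell_j}$. For an event $S$, set
$$u_0=\frac{d\mu}{d\pi_z},\qquad u_j=P_ju_{j-1},\qquad v_t=\mathbf 1_S,\qquad v_{j-1}=P_jv_j.$$
The sampler with target $\pi_z$ ends in $S$ with probability $m(z)=\langle u_jv_j\rangle$, for every $j$.

For fixed bounded $h$, the quotient rule gives $\partial_zP_jh=P_j[g(h-P_jh)]$. Hence
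$$m'(z)=\langle g\,\mathcal A\rangle,\qquad\mathcal A=\sum_{j=1}^tu_j(v_j-v_{j-1}).$$
It suffices to prove
$$\langle|\mathcal A|\rangle\le(\epsilon'/\epsilon)(m+\delta).\tag{7}$$
Indeed, integrating then gives $m(1)+\delta\le e^{\epsilon'}(m(0)+\delta)$, which is the theorem.

We use only $0\le u_0\le M$, $\langle u_0\rangle=1$ and $0\le v_t\le1$. By continuity, we may assume that $u_0$ and $v_t$ are bounded away from zero.

### C.2 AN ENERGY BOUND

Define
$$D_j=u_j(\sqrt{v_j}-\sqrt{v_{j-1}})^2+v_{j-1}(\sqrt{u_{j-1}}-\sqrt{u_j})^2,\qquad e_j=\langle D_j\rangle.$$
We use $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, and the fact that $u_j$ and $v_{j-1}$ do not depend on $\theta_{\ell_j}$. This gives
$$e_j\le\Big\langle u_jv_j\log\frac{v_j}{u_j}\Big\rangle-\Big\langle u_{j-1}v_{j-1}\log\frac{v_{j-1}}{u_{j-1}}\Big\rangle.$$
The sum telescopes. By Jensen's inequality, both $\langle u_tv_t\log(1/u_t)\rangle$ and $\langle u_0v_0\log(1/v_0)\rangle$ are at most $m\log(1/m)$. Since $m\log(\delta/m)\le\delta$ and $\Lambda\ge1$,
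$$\sum_je_j\le m\log M+2m\log(1/m)\le2\Lambda(m+\delta).\tag{8}$$

We now use a version of the Madelung transform. Let $\Psi(u,v)=u^{(1-\mathrm i)/2}v^{(1+\mathrm i)/2}$, and put
$$\psi_j=\Psi(u_j,v_j),\qquad\chi_j=\Psi(u_j,v_{j-1}).$$
Then $\|\psi_j\|^2=m$, and $\chi_j$ does not depend on $\theta_{\ell_j}$. With $s=\sqrt{v_j/v_{j-1}}$ and $s'=\sqrt{u_{j-1}/u_j}$, we have
$$\psi_j=\chi_js^{1+\mathrm i},\qquad\psi_{j-1}=\chi_js'^{\,1-\mathrm i},\qquad P_js^2=P_js'^2=1,$$
and $D_j=|\chi_j|^2\big((s-1)^2+(s'-1)^2\big)$. For all $s>0$,
$$|s^{1+\mathrm i}-1|\le\sqrt2\,|s-1|,\qquad\Big|s^{1+\mathrm i}-1-\tfrac{1+\mathrm i}2(s^2-1)\Big|\le C(s-1)^2.$$
These yield three pointwise estimates:
$$|\psi_j-\chi_j|^2+|\psi_{j-1}-\chi_j|^2\le2D_j,\tag{9}$$
$$|\chi_j|\,|P_j(\psi_j-\psi_{j-1})|\le CP_jD_j,\tag{10}$$
$$\operatorname{Im}(\bar\psi_{j-1}\psi_j)=u_j(v_j-v_{j-1})-\tfrac12(u_jv_j-u_{j-1}v_{j-1})+O(D_j).\tag{11}$$

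### C.3 A DISPLACEMENT BOUND

**Lemma 3.** *Suppose that a stretch of $n$ consecutive updates uses at most $k\ge2$ letters, and let $E=\sum e_j$ over the stretch. Then the functions $\psi_j$ in the stretch, including the initial one, have squared diameter at most $Cn^{1-2/k}E$ in $L^2$.*

*Proof.* As in Sakai (1995), we compare every point with one that is nearly invariant under all the updates. For $\psi,\varphi\in\mathbb C$, define
$$\Phi(\psi,\varphi)=|\psi|^2+|\varphi|^2-\frac{4(\operatorname{Re}\bar\psi\varphi)_+^2}{|\psi|^2+|\varphi|^2},\qquad\Phi(0,0)=0.$$
Then $\Phi(\varphi,\varphi)=0$ and $\Phi(\psi,\varphi)\ge\frac12|\psi-\varphi|^2$. The gradient of $\Phi$ is homogeneous of degree one and locally Lipschitz away from the origin, so it is globally Lipschitz. Since $\nabla_\psi\Phi(0,\varphi)=0$, we also have $|\nabla_\psi\Phi|\le C|\psi|$.

Let $\varphi$ be a function in $L^2$, and suppose that $\ell_l=\ell_j$. Expanding at $\chi_j$ and using (9),
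$$\Phi(\psi_j,\varphi)-\Phi(\psi_{j-1},\varphi)=\nabla_\psi\Phi(\chi_j,\chi_l)\cdot(\psi_j-\psi_{j-1})+O\big(D_j+|\varphi-\chi_l|\sqrt{D_j}\big).$$
The gradient here does not depend on $\theta_{\ell_j}$. By (10), the first term on the right has expectation $O(e_j)$.

Suppose that $\psi_p$ belongs to the stretch, and that each letter of the stretch has an occurrence $l$ with $\|\psi_p-\chi_l\|\le\rho$. Take $\varphi=\psi_p$ and sum outward from $p$. This gives
$$\operatorname{diam}^2\le C\big(E+\rho\sqrt{nE}\big).\tag{12}$$

*Two letters.* The case $n=1$ follows from (9). Otherwise the letters alternate, and some $p$ has $e_p+e_{p+1}\le4E/n$. By (9) we may take $\rho^2=8E/n$, and (12) gives the claim.

*More letters.* Use induction on $k$, and put $\sigma=1-2/(k-1)\in[0,1)$. Split the stretch greedily into $q$ maximal phases with at most $k-1$ letters each. Let their lengths be $n_1,\dots,n_q$. The induction hypothesis, the triangle inequality, Cauchy–Schwarz and concavity give
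$$\operatorname{diam}^2\le CE\sum_in_i^\sigma\le Cq^{1-\sigma}n^\sigma E.$$
This proves the claim if $q\le n^{1/k}$.

Otherwise $q\ge2$. Extend each of the first $q-1$ phases by its next update, so that it contains all $k$ letters. The extended phases have total length at most $2n$ and total energy at most $2E$. So one of them has both length at most $Cn/q$ and energy at most $CE/q$.

By the induction hypothesis and (9), any point of that phase allows $\rho^2\le C(n/q)^\sigma E/q$. Then (12) gives
$$\operatorname{diam}^2\le C(n/q)^{(1+\sigma)/2}E\le Cn^{1-2/k}E.\qquad\square$$

### C.4 SUMMING OVER SCALES

By (8) and (11),
$$\langle|\mathcal A|\rangle\le C\Lambda(m+\delta)+\Big\langle\Big|\sum_j\operatorname{Im}(\bar\psi_{j-1}\psi_j)\Big|\Big\rangle.$$
We bound the last sum by dyadic subdivision, as for a Young integral. Extend the path by repeating $\psi_t$ until its length is a power of two, at most $2t$. For $a<b<c$,
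$$\operatorname{Im}(\bar\psi_a\psi_b)+\operatorname{Im}(\bar\psi_b\psi_c)-\operatorname{Im}(\bar\psi_a\psi_c)=\operatorname{Im}\big(\overline{(\psi_b-\psi_a)}\,(\psi_c-\psi_b)\big).$$
Use this identity to merge adjacent dyadic intervals until only $\operatorname{Im}(\bar\psi_0\psi_t)$ remains. That term has $L^1$ norm at most $m$.

Merging the intervals of length $n$ costs, in $L^1$, at most the sum of their squared $L^2$ increments. By Lemma 3, (8) and $\|\psi_j\|^2=m$, this is at most
$$C(m+\delta)\min\{\Lambda n^{1-2/k},\ t/n\}.$$

For $k=2$, the sum over $n=1,2,4,\dots$ is at most $C(m+\delta)\Lambda\log(2+t)$. For $k\ge3$, split the sum at $n=(1+t/\Lambda)^{k/(2k-2)}$. Both parts are geometric, and their total is at most
$$C(m+\delta)\,\Lambda\,(1+t/\Lambda)^{\frac{k-2}{2k-2}}.$$
This proves (7), and with it Theorem 2. □
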